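# Generic pairs of diffeomorphisms have no common invariant measure and contract volume on average

Claude

*Autonomous unpublished manuscript*

Let $M$ be a closed connected manifold of dimension at least two, and let $s\geqslant2$ and $1\leqslant r\leqslant\infty$. We prove that an open and dense set of $s$-tuples of $C^r$ diffeomorphisms of $M$ has two properties. No probability measure is invariant under all the maps, and uniformly random compositions almost surely contract volume at an exponential rate, from every starting point. For a residual set of tuples, the stabilizer of every probability measure in the free group is cyclic. We also treat tuples with a prescribed finite set of common fixed points. For an open and dense set of these, the fixed points carry every common invariant measure, and each relative global attractor either consists of these points or has positive box dimension.

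Keywords: common invariant measures, random diffeomorphisms, Lyapunov exponents, subdivision algorithm

## 1. Introduction

Every diffeomorphism of a compact manifold has invariant sets and invariant measures, but one does not expect two unrelated diffeomorphisms to share them. The zero finding method of Dellnitz *et al.* (2002) rests on this expectation. Their subdivision algorithm computes the largest subset of a compact region that is backward invariant under several maps $f_1,\ldots,f_s$. In their Remark 3.4 they suggest that, for two or more damped Newton maps, generically nothing remains except the common fixed points. For general diffeomorphisms this is false for sets (Example 2.1). We show that it is true for measures, in every class of smoothness.

The question is closely tied to dissipation. For stochastic flows with a smooth stationary density, the sum of the Lyapunov exponents is negative unless this density is preserved by almost every map (Baxendale, 1989; see Ruelle, 1997, for the interpretation as entropy production). A random choice between two maps supplies no such density. On the circle, the absence of a common invariant measure still forces contraction (Deroin *et al.*, 2007; Malicet, 2017), and this absence is generic because Morse–Smale maps are dense. In higher dimensions they are not dense. Avila & Bochi (2006) exclude *absolutely continuous* invariant measures for a single $C^1$ generic map.

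More is known in and near the volume preserving setting. Generic pairs on surfaces are transitive (Koropecki & Nassiri, 2010). Hypotheses of expansion on average yield essential spectral gaps and ergodicity (DeWitt & Dolgopyat, 2025; DeWitt *et al.*, 2026), as well as rigidity of stationary or invariant measures (Bénard & Zhang, 2026; Brown *et al.*, 2026).

Here we assume no expansion, and two maps suffice. Let $M$ be closed and connected with $\dim M\geqslant2$, and let $s\geqslant 2$ and $1\leqslant r\leqslant\infty$. We obtain the following results, for which we know of no earlier proof.

* For an open and dense set of tuples in $\mathrm{Diff}^r(M)^s$ there is no common invariant probability measure. For a residual set, no two non-commuting words have one (Theorem 6.1).
* For an open and dense set of tuples there is an $N$ such that the average of $\log|\det D(f_{\omega_N}\circ\cdots\circ f_{\omega_1})(x)|$ over all $\omega\in\{1,\ldots,s\}^N$ is negative at *every* $x\in M$ (Theorem 6.2).
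* Among the tuples fixing each point of a finite set $Z$, an open and dense set has all its common invariant measures on $Z$. For these tuples, any other point in the limit of the subdivision algorithm forces exponential growth of the number of boxes (Theorem 6.3).

In Section 2 we perturb a given tuple at random on all small scales. In Section 3 we show that most long orbits visit a place where they can be perturbed independently of many other orbits. This gives bounds on the distribution of the derivative that hold at all starting points simultaneously (Section 4). In Section 5 these bounds show that a common invariant measure would produce an invariant density with some Sobolev regularity, and then that no such density exists. Section 6 collects the conclusions.

Several ideas come from earlier work. Probabilistic perturbation along orbits is central in Kaloshin & Hunt (2007), and independent perturbations in balls of many radii appear in arXiv:2612.44215. The passage from separation of short words to non-concentration follows the pattern of Bourgain & Gamburd (2008). Elements close to the identity are a classical tool for pseudogroups (see e.g. Loray & Rebelo, 2003). Deriving an essential spectral gap from the action on covectors is the approach of DeWitt & Dolgopyat (2025).

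## 2. Collections of dynamical systems

### 2.1 *Words and paths*

Throughout, $M$ is a closed connected Riemannian manifold of dimension $n\geqslant2$ and volume one, and $s\geqslant2$. The set $Z\subset M$ is finite and may be empty. We put $\rho(x)=\min\{1,d(x,Z)\}$, and we write $\mathrm{Diff}^r(M,Z)$ for the $C^r$ diffeomorphisms fixing each point of $Z$. Invariant and stationary measures are always Borel probability measures. For a diffeomorphism $g$ let $J_g=\log|\det Dg|$.

Let $F_s$ be the free group on the *positive letters* $1,\ldots,s$. A tuple $(f_1,\ldots,f_s)$ assigns a diffeomorphism $f_w$ to each word $w$, the letters being applied from left to right. The *relative global attractor* of a compact set $Q$ is
$$A_Q=\{x\in Q: f_w^{-1}(x)\in Q\text{ for all words $w$ in the positive letters}\}.$$
It contains $Z\cap Q$ and satisfies $f_l^{-1}(A_Q)\subset A_Q$ for all $l$. The box collections $\mathcal B_k$ of Dellnitz *et al.* (2002) cover $A_Q$, and their diameters decrease geometrically.

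EXAMPLES 2.1

(a) If $Q$ is a closed ball and every $f_l^{-1}$ maps $Q$ into its interior, then $A_Q=Q$. This persists under perturbation.

(b) Consider two damped Newton maps $x\mapsto x-h_lv(x)$ in $\mathbb R^n$, where $v=Dg^{-1}g$ and $0<h_1<h_2$. Suppose both preserve a measure $\nu$ with compact support on which $Dg$ is invertible. Invariance of $\int|x|^2d\nu$ gives $h_l\int|v|^2d\nu=2\int\langle x,v\rangle\,d\nu$ for $l=1,2$. Hence $\nu$ is carried by the zeros of $g$. No such identity is available for general diffeomorphisms.

DEFINITION 2.2 An *alphabet* is a set $\mathcal A$ of at least two reduced words of a common length $q$, called *blocks*, such that every block begins with a positive letter and every concatenation of blocks is reduced.

The basic example is $\mathcal A=\{1,\ldots,s\}$.

LEMMA 2.3 Every non-abelian subgroup of $F_s$ has a conjugate that contains an alphabet.

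*Proof.* After conjugation, the subgroup contains a cyclically reduced word $a$ that begins with a positive letter. Choose an element $a'$ of the subgroup that does not commute with $a$. Since $a$ is not conjugate to $a^{-1}$, the cancellation in $a^ka'a^k$ is bounded independently of $k$. For large $k$, the reduced form $\tilde a$ of this word therefore begins and ends with $a$. Then $\{a\tilde a,\tilde aa\}$ is an alphabet. □

Given an alphabet, a *random word with $T$ blocks* is a concatenation $w$ of $T$ independent, uniformly chosen blocks. The symbol $\mathbb P$ always refers to this choice. For any reduced word of length $i$,
$$\mathbb P(w\text{ begins with this word})\leqslant2^{-\lfloor i/q\rfloor}.\tag{2.1}$$
Applying the letters of $w$ one at a time to a point $x$ gives its *path* $y_0=x,y_1,\ldots,y_{qT}$. We write $w|m$ for the first $m$ blocks and set
$$x_m=y_{qm},\qquad J_m=J_{f_{w|m}}(x),\qquad A_m=(Df_{w|m}(x))^{-\top}.$$

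### 2.2 *The random perturbation*

Fix $f_1^\circ,\ldots,f_s^\circ\in\mathrm{Diff}^\infty(M,Z)$ and a large integer $j_0$. For $j\geqslant j_0$ let $r_j=e^{-j}/5$, and choose a maximal $r_j$-separated subset of $\{\rho\geqslant e^{-j}\}$. A *bump* $b$ of *level* $j$ consists of a point $p$ of this subset and a *letter* $l\in\{1,\ldots,s\}$. Its *core* $C_b$ and its *support* $U_b$ are the closed balls about $p$ of radii $r_j$ and $2r_j$.

In normal coordinates $z$ at $p$ define the vector field
$$V_b(z)=\chi(|z|/r_j)(y+Xz).$$
Here $\chi$ is a fixed smooth function, equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. The parameters $t_b=(y,X)\in\mathbb R^n\times\mathbb R^{n\times n}$ are independent, and $t_b$ is uniformly distributed in the ball of radius $j^{-j}$. Let $V_l$ be the sum of the $V_b$ with letter $l$, and put
$$h_l(x)=\exp_xV_l(x),\qquad f_l=f_l^\circ\circ h_l.$$

For every $k$ we have $\|V_l\|_{C^k}\leqslant C_k\sum_{j\geqslant j_0}e^{(n+k)j}j^{-j}$. Thus, for all parameter values, the $f_l$ are smooth diffeomorphisms with uniform bounds, and they tend to $f_l^\circ$ in $C^\infty$ as $j_0\to\infty$. They have the same values and derivatives as the $f_l^\circ$ on $Z$.

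With $\kappa_j=j^{(n^2+n+1)j}$ and $j_0$ large, the construction has three properties.

(P1) There are at most $\kappa_j$ bumps of level $j$. Their supports have diameter less than $e^{-j}$, and for each letter their cores cover $\{\rho\geqslant e^{-j}\}$.

(P2) If $b$ has letter $l$, then $t_b$ affects only $f_l$, and only on $U_b$.

(P3) Let $b$ have letter $l$ and level $j$, let $x\in C_b$, and fix all parameters except $t_b$. In normal coordinates at $x$, the pair $(h_l(x),Dh_l(x))$ lies in a small fixed neighbourhood of $(0,I)$ and has density at most $\kappa_j$.

For (P3), note that the 1-jet $(y+Xz,X)$ of $V_b$ is a linear function of $t_b$ with determinant one. Moreover, near zero the 1-jet of $V_l$ determines that of $h_l$ through a diffeomorphism with uniform bounds.

## 3. Isolated points on random paths

Fix an alphabet. Let $\Lambda\geqslant2$ bound the Lipschitz constants of the $(f_l^\circ)^{\pm1}$ and of all $f_w$ with at most $q$ letters, for all parameter values. Constants $C$ never depend on $N$ or on the small number $\varepsilon$ used later. For a large integer $N$ put
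$$R=\lfloor(\log N)^{1/2}\rfloor,\quad L=\lfloor(\log N)^2\rfloor,\quad j_1=\lfloor N^{1/8}\rfloor,\quad j_2=\lfloor N^{1/4}\rfloor.$$
We pass from words with $R$ blocks to words with $L$ blocks, and then to words with $N$ blocks.

A statement holds *eventually* if, for almost every perturbation, it holds for all $N$ beyond some threshold. The threshold is independent of the points and finite sets occurring in the statement.

### 3.1 *Short words*

LEMMA 3.1 Let $\delta_j=\exp(-j\log^3j)$. For almost every perturbation the following holds for all large $j$. If $Y\subset\{\rho\geqslant e^{-j}\}$ is $e^{-j}$-separated and $|Y|\leqslant\log j$, then at most $|Y|$ pairs $(y,l)\in Y\times\{1,\ldots,s\}$ satisfy $d(f_l(y),Y)\leqslant\delta_j$.

*Proof.* Suppose that a set of $k$ points violates the claim, and move its points into a fixed $\delta_j$-net of size $O(\delta_j^{-n})$. We obtain an $e^{-j-1}$-separated set $Y'\subset\{\rho\geqslant e^{-j-1}\}$ and $k+1$ pairs with $d(f_l(y),Y')\leqslant C\delta_j$.

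For each pair choose a bump of level $j+1$ and letter $l$ whose core contains $y$. By (P1) and (P2), its parameter does not affect the other pairs. Conditionally on the remaining parameters, the $k+1$ events are therefore independent. By (P3) each has probability at most $Ck\kappa_{j+1}\delta_j^n$. The probability of a violation is thus at most
$$\sum_{k\leqslant\log j}(C\delta_j^{-n})^k\,2^{sk}\,(Ck\kappa_{j+1}\delta_j^n)^{k+1}\leqslant\delta_j^n\exp(Cj\log^2j).$$
This is summable in $j$, and the Borel–Cantelli lemma applies. □

LEMMA 3.2 Eventually the following holds whenever $\rho(x)\geqslant e^{-L^2}$, $y\in M$ and $0\leqslant i'<i\leqslant qR$. Among the paths from $x$ of the reduced words of length $i$, at most three satisfy $d(y_i,y)\leqslant2e^{-j_1}$, and at most six satisfy $d(y_i,y_{i'})\leqslant2e^{-j_1}$.

*Proof.* Take at most seven reduced words of length $i$. Their paths contain at most $m=7(qR+1)$ points. For $0\leqslant h\leqslant m$ put
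$$k_h=\lceil N^{1/16}\rceil\,\lceil\log^4N\rceil^h.$$
For large $N$ we have $m\leqslant\log k_0$ and $k_m<j_1/2$, and all the points lie in $\{\rho\geqslant e^{-k_0}\}$.

Join two points if their distance is less than $e^{-k_h}$, and consider the partition into connected components. These partitions refine one another as $h$ increases, so those for some $h$ and $h+1$ coincide. The classes then have diameter at most $me^{-k_{h+1}}$ and mutual distance at least $e^{-k_h}$. Points within $4e^{-j_1}$ of each other lie in the same class.

Form a graph whose vertices are the classes. Draw one edge with label $l$ from one class to another if some step of a path, read forwards or backwards, applies $f_l$ to a point of the first and gives a point of the second. Choose a representative in each class. For such an edge the representatives $z,z'$ satisfy $d(f_l(z),z')\leqslant\delta_{k_h}$, so $z$ and $l$ determine $z'$. By Lemma 3.1 the graph has no more edges than vertices. Since it is connected, it has at most one cycle.

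Distinct reduced words give distinct walks without backtracking. Such a walk cannot return to the cycle after leaving it. Given its length and its ends, there is at most one walk using no edge of the cycle, and at most one for each direction around the cycle. This proves the first claim.

If a walk is at the same vertex at times $i'$ and $i$, it uses an edge of the cycle after time $i'$. Up to time $i'$ it must therefore follow the unique route to the cycle and then one of the two directions. This leaves two possibilities for the vertex, and hence six for the walk. □

### 3.2 *Tests*

In the rest of this section $(T,j)$ is either $(L,j_1)$ or $(N,j_2)$, and words have $T$ blocks.

A time $m<T$ is *isolated relative to* a finite set $Y$ if $x_m$ has distance at least $e^{-j}$ from $Y\cup Z$ and from every $y_i$ with $i\neq qm$. A bump $b$ of level $j$ is *private at time $m$* if its letter $l$ is the first letter of block $m+1$, if $x_m\in C_b$, and if $y_i\notin U_b$ for all $i\ne qm$. By (P1), every isolated time has a private bump whose support misses $Y$.

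Fix $x$, $w$ and all parameters except $t_b$. On the event that $b$ is private at time $m$, we have
$$f_w=G\circ h_l\circ f_{w|m}\quad\text{near }x,\tag{3.1}$$
where the diffeomorphism $G$ and the germ of $f_{w|m}$ at $x$ do not depend on $t_b$. Indeed, by (P2) all other steps may be computed with $t_b=0$. This includes the step arriving at $x_m$, whose letter is not $l^{-1}$ because $w$ is reduced.

DEFINITION 3.3 A *test* consists of a point $x$, a number $\gamma\in(0,1]$ and a Borel condition on $(x_m,Df_{w|m}(x))_{m\leqslant T}$. It has *risk at most $p$* if, for every $w$, every $m<\gamma T$ and every bump $b$ of level $j$, the event
$$\{w\text{ passes the test and $b$ is private at time }m\}$$
has probability at most $p$ with respect to $t_b$, whatever the other parameters are.

LEMMA 3.4 For each $N$ let a family of $K_N$ tests be given, independently of the parameters. Eventually every test of risk at most $p$ in the family satisfies
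$$\mathbb P(w\text{ passes})\leqslant\beta+(N^2K_N)^{1/T^2}\,T\kappa_j\,p,$$
where
$$\beta=\sup_{|Y|\leqslant T^4}\mathbb P(w\text{ passes and no $m<\gamma T$ is isolated relative to }Y).$$

*Proof.* Take $k=T^2$ independent random words. Let $\Pi$ be the probability that each of them passes and has a time $m<\gamma T$ that is isolated relative to the union of the preceding paths. This union has at most $T^4$ points, so
$$\Pi\geqslant(\mathbb P(w\text{ passes})-\beta)_+^k.$$

We estimate the mean of $\Pi$ over the parameters. Fix the words, and fix times $m_i<\gamma T$ and bumps $b_i$ of level $j$. There are at most $(T\kappa_j)^k$ choices of times and bumps. Let $E_i$ be the event that the $i$th word passes, that $b_i$ is private for it at time $m_i$, and that its path misses the supports of $b_{i+1},\ldots,b_k$.

By (P2) the events $E_1,\ldots,E_{i-1}$ do not depend on $t_{b_i}$. Integrating over $t_{b_i}$ first shows that the probability of $E_1\cap\cdots\cap E_i$ is at most $p$ times that of $E_1\cap\cdots\cap E_{i-1}$. Hence the mean of $\Pi$ is at most $(T\kappa_jp)^k$. By Markov's inequality and the Borel–Cantelli lemma, eventually $\Pi\leqslant N^2K_N(T\kappa_jp)^k$ for all tests in the family. Now take $k$th roots. □

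### 3.3 *Long words*

We use an elementary large deviation bound. Let $I_1,\ldots,I_T$ be indicators such that $I_m$ depends only on the first $m$ blocks. Suppose that, for $m\geqslant\ell$, the conditional probability of $I_m=1$ given the first $m-\ell$ blocks is at most $e^{-\alpha\ell}$. If $\alpha,\theta>0$ are fixed, $\ell\to\infty$ and $\ell=o(T)$, then
$$\mathbb P\Big(\sum_m I_m\geqslant\theta T\Big)\leqslant\ell\,2^{T/\ell+1}e^{-\alpha(\theta T-\ell)}=e^{-\alpha\theta T+o(T)}.\tag{3.2}$$
Indeed, some residue class modulo $\ell$ must contain at least $\theta T/\ell-1$ indices $m\geqslant\ell$ with $I_m=1$, and we sum over the subsets of each class.

LEMMA 3.5 Let $c_1=1/(150q^2)$ and fix $\gamma\in(0,1]$. Eventually the following holds for every $x$ and every $Y$ with $|Y|\leqslant N^4$. The probability that a random word with $N$ blocks satisfies
$$\#\{m\leqslant N:\rho(x_m)<e^{-L}\}\leqslant\gamma N/(20q)\tag{3.3}$$
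and has no time $m<\gamma N$ isolated relative to $Y$ is at most $e^{-c_1\gamma N}$.

*Proof.* For either choice of $(T,j)$, call $y_i$ ($i\geqslant1$) *stale* if it is within $2e^{-j}$ of $Y\cup Z$ or of an earlier point of the path. Call a block stale if it produces a stale point.

If $m\geqslant1$ is not isolated, then $x_m$ is stale or is within $e^{-j}$ of a later stale point. A stale point is within $e^{-j}$ of at most one point that is not stale. So, if at most $\gamma T/(4q)$ blocks are stale, then at most $\gamma T/2$ positive times fail to be isolated, and some $m<\gamma T$ is isolated.

*Step 1: isolation for $T=L$.* Let $\gamma=1$, $|Y|\leqslant L^4$ and $\rho(x)\geqslant e^{-2L}$. The whole path lies in $\{\rho\geqslant e^{-L^2}\}$. Condition on the first $m-R$ blocks and apply Lemma 3.2 at $x_{m-R}$. By (2.1), block $m$ is stale with conditional probability at most
$$q\big(3(L^4+|Z|+qL+1)+6qR\big)2^{-(R-1)}\leqslant e^{-R/2}.\tag{3.4}$$
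By (3.2), the probability of having no isolated time is at most $e^{-L/(9q)}$.

*Step 2: non-concentration for $T=L$.* We claim that eventually
$$\mathbb P\big(d(x_L,y)\leqslant e^{-j_2/2}\big)\leqslant e^{-L/(10q)}\quad\text{whenever }\rho(x)\geqslant e^{-L},\ y\in M.\tag{3.5}$$
It suffices to treat $x$ and $y$ in an $e^{-j_2}$-net, with $\rho(x)\geqslant e^{-2L}$ and with the radius tripled. This gives $O(e^{2nj_2})$ tests. By (3.1) and (P3), their risk is at most $C\kappa_{j_1}\Lambda^{n(L+1)}e^{-nj_2/2}$. Lemma 3.4 and Step 1 bound the probability of passing by $e^{-L/(9q)}+e^{-nj_2/2+o(j_2)}$, which proves (3.5).

*Step 3: isolation for $T=N$.* Consider the blocks $m>L$ with $\rho(x_{m-L})\geqslant e^{-L}$. Such a block can be stale in two ways.

First, one of its points may be close to an earlier $y_i$ with $i\geqslant q(m-L)$. As in (3.4), this has conditional probability at most $e^{-R/2}$ given the first $m-R$ blocks.

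Secondly, one of its points may be close to $Y\cup Z\cup\{y_i:i\leqslant q(m-L)\}$. Then $x_m$ is within $2\Lambda e^{-j_2}$ of the image of this set under a final segment of some block. These images contain at most $N^5$ points, all determined by the first $m-L$ blocks. By (3.5), the conditional probability given these blocks is at most $N^5e^{-L/(10q)}\leqslant e^{-L/(11q)}$.

By (3.2), outside an event of probability $\exp(-\gamma N/(132q^2)+o(N))$, each way occurs for at most $\gamma N/(12q)$ blocks. If (3.3) holds as well, the number of stale blocks is at most
$$L+\frac{\gamma N}{20q}+\frac{\gamma N}{6q}\leqslant\frac{\gamma N}{4q}.\qquad\square$$

## 4. The distribution of the derivative

Although the maps do not preserve volume on $M$, they do so on two larger spaces. A diffeomorphism $g$ acts on $M\times\mathbb R$ by $(y,\theta)\mapsto(g(y),\theta+J_g(y))$, and on the frame bundle by $(y,B)\mapsto(g(y),Dg(y)B)$. These actions preserve, respectively, the measures
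$$\mu_1=e^{-\theta}\,d\mathrm{vol}(y)\,d\theta\qquad\text{and}\qquad\mu_2=|\det B|^{-n-1}\,dy\,dB.$$
The second formula is valid in any chart.

Fix a finite atlas whose charts extend to larger domains. A *cube* in $M$, in $M\times\mathbb R$ or in the frame bundle will mean a cube in these coordinates with side
$$\eta=\eta_N=e^{-cN},\qquad c=c_1/(n+n^2).$$
Given $\varepsilon>0$, choose $\gamma=\gamma(\varepsilon)\in(0,1]$ with $\Lambda^{n\gamma}\leqslant e^{\varepsilon/2}$. A word with $N$ blocks is *tame* at $x$ if $\rho(x_m)<1/N$ for at most $\gamma N/(20q)$ values of $m$. If $Z$ is empty, every word is tame.

PROPOSITION 4.1 Fix $\varepsilon>0$. Eventually the following hold for every $x\in M$, every unit covector $\zeta$ and orthonormal frame $\xi$ at $x$, and every cube $S$ in the relevant space:

(a) $\mathbb P(\text{tame},\ J_N\geqslant\varepsilon N)\leqslant1/N$;

(b) $\mathbb P(\text{tame},\ |A_N\zeta|\leqslant e^{-\varepsilon N}\|A_N\|)\leqslant1/N$;

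(c) $\mathbb P(\text{tame},\ \max_{m\leqslant N}|J_m|\leqslant\varepsilon N,\ (x_N,J_N)\in S)\leqslant e^{C\varepsilon N}\eta^{n+1}$;

(d) $\mathbb P(\text{tame},\ \max_{m\leqslant N}\|A_m^{\pm1}\|\leqslant e^{\varepsilon N},\ (x_N,Df_w(x)\xi)\in S)\leqslant e^{C\varepsilon N}\eta^{n+n^2}$.

*Proof.* Move $(x,\zeta,\xi)$ into a fixed $e^{-N^2}$-net. This changes the path and the derivatives along it by at most $e^{-N^2+O(N)}$. After the move, tame words satisfy (3.3), and the bounds on norms and determinants persist up to a factor of two. The endpoint lies in one of $e^{O(N)}$ fixed coordinate cubes of side $3\eta$, which can be chosen in terms of $S$.

We thus obtain $e^{O(N^2)}$ tests, each of which includes (3.3). We use $\gamma(\varepsilon)$ for the tests from (a) and (b), and $\gamma=1$ for those from (c) and (d). Since $\kappa_{j_2}=e^{o(N)}$, Lemmas 3.4 and 3.5 show that a test of risk at most $p$ is passed with probability at most
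$$e^{-c_1\gamma N}+e^{o(N)}p.\tag{4.1}$$

To bound the risks we use (3.1). By (P3), the state just after the application of $h_l$ has density at most $C\kappa_{j_2}e^{J_m}$ with respect to $\mu_1$, or to $\mu_2$ in the case of frames. The map $G$ preserves both measures.

In (c) and (d) we have $J_m\leqslant C\varepsilon N$. The admissible endpoints form sets of measure at most $e^{C\varepsilon N}\eta^{n+1}$ and $e^{C\varepsilon N}\eta^{n+n^2}$, respectively. Since $e^{-c_1N}=\eta^{n+n^2}$, both claims follow from (4.1).

In (a) we have $e^{J_m}\leqslant\Lambda^{n\gamma N}\leqslant e^{\varepsilon N/2}$, and the admissible endpoints have $\mu_1$-measure $O(e^{-\varepsilon N})$. The risk is therefore $O(\kappa_{j_2}e^{-\varepsilon N/2})$.

In (b) write $A_N=\Theta\,(Dh_l(x_m))^{-\top}A_m$, where $\Theta$ depends on $t_b$ only through $h_l(x_m)$. Let $\zeta'=A_m\zeta/|A_m\zeta|$, and let $\zeta''$ be a unit vector most expanded by $\Theta$. Passing the test implies
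$$|\langle\zeta'',(Dh_l(x_m))^{-\top}\zeta'\rangle|\leqslant C\Lambda^{2\gamma N}e^{-\varepsilon N}\leqslant Ce^{-\varepsilon N/2}.$$
For fixed $h_l(x_m)$, the matrices near $I$ with this property have volume $O(e^{-\varepsilon N/2})$. By (P3) the risk is again $O(\kappa_{j_2}e^{-\varepsilon N/2})$. Now (4.1) gives (a) and (b). □

## 5. The exclusion of invariant measures

In this section we fix a perturbation for which Proposition 4.1 holds for every alphabet and every rational $\varepsilon>0$. Almost every perturbation has this property. All values of $\varepsilon$ below are rational.

### 5.1 *Almost invariant densities*

A measure $\nu$ is *$\mathcal A$-stationary* if it is the average of the measures $(f_a)_*\nu$, $a\in\mathcal A$. In that case we choose $x$ with law $\nu$ and, independently, an infinite sequence of random blocks. The resulting process is stationary.

If $\nu(Z)=0$, then almost surely the first $N$ blocks form a tame word for all large $N$. Indeed, by Birkhoff's theorem the frequency of visits to $\{\rho<\delta\}$ exists. It is monotone in $\delta$, and its mean $\nu\{\rho<\delta\}$ tends to zero with $\delta$.

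For a smooth positive probability density $p$ put
$$\mathrm{Ent}(p)=\int p\log p,\qquad \mathcal I(p)=\int|\nabla p|^2/p.$$
Let $p_\tau$ be the density of $e^{\tau\Delta}\nu$, the evolution of $\nu$ under the heat flow.

LEMMA 5.1 Let $\nu$ be $\mathcal A$-stationary, with $\nu(Z)=0$ and $\sum_{a\in\mathcal A}\int J_{f_a}\,d\nu\geqslant0$. Then this sum vanishes, $J_N/N\to0$ almost surely, and
$$\liminf_{\tau\to0}\tau\,\mathcal I(p_\tau)=0.\tag{5.1}$$

*Proof.* By Birkhoff's theorem, $J_N/N$ has a limit whose mean is the given sum divided by $|\mathcal A|$. By Proposition 4.1(a) this limit is almost surely non-positive. This proves the first two assertions.

It follows that the event $\{\text{tame},\ \max_{m\leqslant N}|J_m|\leqslant\varepsilon N\}$ has probability tending to one. Split the law of $x_N$ according to this event and its complement, as $\nu=\nu'+\nu''$. Then $\nu''(M)\to0$. Summing Proposition 4.1(c) over the last coordinate shows that $\nu'$ gives each cube in $M$ mass at most $e^{C\varepsilon N}\eta^n$.

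Write $p_{\eta^2}=p'+p''$ accordingly. The Gaussian upper bound for the heat kernel gives $p'\leqslant K:=e^{C\varepsilon N}$ and $p_{\eta^2}\leqslant C\eta^{-n}$. Where $p_{\eta^2}>2K$ we have $p_{\eta^2}\leqslant2p''$. Hence
$$\mathrm{Ent}(p_{\eta^2})\leqslant\log(2K)+2\nu''(M)\log(C\eta^{-n})\leqslant C\varepsilon N+o(N).$$
Since $\varepsilon$ is arbitrary, $\mathrm{Ent}(p_{\eta^2})=o(\log(1/\eta))$. The identity $\frac{d}{d\tau}\mathrm{Ent}(p_\tau)=-\mathcal I(p_\tau)$ now gives (5.1). □

We use the HWI inequality (Otto & Villani, 2000; Villani, 2009, Corollary 20.13). On a closed Riemannian manifold it states that
$$\mathrm{Ent}(p)-\mathrm{Ent}(\bar p)\leqslant W_2(p,\bar p)\sqrt{\mathcal I(p)}+C\,W_2(p,\bar p)^2\tag{5.2}$$
for smooth positive probability densities $p,\bar p$. Here $W_2$ is the quadratic Wasserstein distance.

LEMMA 5.2 Let $g_1,\ldots,g_k$ be smooth diffeomorphisms with $\nu=\frac1k\sum_i(g_i)_*\nu$ and $\sum_i\int J_{g_i}d\nu=0$. Along any sequence $\tau\to0$ with $\tau\mathcal I(p_\tau)\to0$,
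$$\|(g_i)_*p_\tau-(g_{i'})_*p_\tau\|_{L^1}\to0\quad\text{for all }i,i'.$$
In particular, (5.1) implies that every $g_i$ preserves $\nu$.

*Proof.* Let $\bar p_\tau=\frac1k\sum_i(g_i)_*p_\tau$. Both $p_\tau$ and $\bar p_\tau$ are within $W_2$-distance $C\sqrt\tau$ of $\nu$. By (5.2), $\mathrm{Ent}(p_\tau)-\mathrm{Ent}(\bar p_\tau)\leqslant o(1)$.

A change of variables gives $\mathrm{Ent}(g_*p)=\mathrm{Ent}(p)-\int J_g\,p$. The mean relative entropy of the $(g_i)_*p_\tau$ with respect to $\bar p_\tau$ is therefore
$$\mathrm{Ent}(p_\tau)-\mathrm{Ent}(\bar p_\tau)-\frac1k\sum_i\int J_{g_i}\,p_\tau\leqslant o(1).$$
Pinsker's inequality gives $\|(g_i)_*p_\tau-\bar p_\tau\|_{L^1}\to0$. Passing to weak limits gives the last assertion. □

### 5.2 *Invariant measures on the cosphere bundle*

Let $\Gamma\subset F_s$ be generated by two non-commuting words. Conjugating $\Gamma$ only transports its invariant measures by a diffeomorphism fixing $Z$. By Lemma 2.3 we may thus assume that $[\Gamma,\Gamma]$ contains an alphabet $\mathcal A$, which we now fix.

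If $\nu$ is $\Gamma$-invariant, then $w\mapsto\int J_{f_w}d\nu$ is a homomorphism $\Gamma\to\mathbb R$, so it vanishes on $\mathcal A$. Hence Lemma 5.1 applies to every $\Gamma$-invariant $\nu$ with $\nu(Z)=0$.

Diffeomorphisms act on the bundle $S^*M$ of unit covectors by the normalized inverse transpose of the derivative.

LEMMA 5.3 There is no $\Gamma$-invariant measure $\hat\nu$ on $S^*M$ whose projection $\nu$ satisfies $\nu(Z)=0$.

*Proof.* Suppose that $\hat\nu$ exists. We show that all Lyapunov exponents vanish, and then construct an element of $\Gamma$ with a sink.

*Step 1: the exponents.* The map $w\mapsto\int\log|(Df_w)^{-\top}\zeta|\,d\hat\nu$ is also a homomorphism. So the almost sure limit of $N^{-1}\log|A_N\zeta|$ has mean zero. By Proposition 4.1(b) it equals the limit of $N^{-1}\log\|A_N\|$, which exists by Kingman's theorem. The latter is non-negative, since $\|A_N\|^n\geqslant e^{-J_N}$ and $J_N/N\to0$. Hence it is zero almost surely. Also $\|A_N^{-1}\|\leqslant\|A_N\|^{n-1}e^{J_N}$.

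Fix a small $\varepsilon$ and put $E=e^{\varepsilon N}$. Call a word *good* if it is tame and $\max_{m\leqslant N}\|A_m^{\pm1}\|\leqslant E$. We can choose $x\in\operatorname{supp}\nu$ at which the good words have probability at least $1/2$ for all large $N$. We use normal coordinates at $x$, and write $O^*(t)$ for a quantity bounded by $E^Ct$.

Along the path of a good word, every run of consecutive blocks has derivative and inverse derivative bounded by $E^2$. By induction and telescoping, the bound $2E^2$ holds along all paths of the same word that start within $E^{-7}$ of $x$ or end within $E^{-7}$ of $x_N$. By the chain rule, the first and second derivatives of $f_w$ and $f_w^{-1}$ are $O^*(1)$ on these two balls, respectively.

*Step 2: elements close to the identity.* Put $\delta=\eta^{1/4}$, and let $B_w$ be the matrix of $Df_w(x)$ in coordinates. Cover the possible values of $(x_N,B_w)$ for good words by $O^*(\eta^{-n}\delta^{-n^2})$ cells, with side $\eta$ in the position and side $\delta$ in the matrix. The good words in some cell form a set $\mathcal W$ with
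$$\mathbb P(\mathcal W)\geqslant E^{-C}\eta^n\delta^{n^2}.$$

Fix $w_0\in\mathcal W$. If all the matrices $B_w-B_{w_0}$, $w\in\mathcal W$, lie within $\delta'\geqslant\eta$ of a hyperplane, then Proposition 4.1(d) gives $\mathbb P(\mathcal W)=O^*(\eta^n\delta^{n^2-1}\delta')$. This forces $\delta'\geqslant E^{-C}\delta$. We can therefore choose $w_1,\ldots,w_{n^2}\in\mathcal W$ such that each $B_{w_i}-B_{w_0}$ has distance at least $E^{-C}\delta$ from the span of its predecessors.

The matrices $X_i=B_{w_0}^{-1}(B_{w_i}-B_{w_0})$ are $O^*(\delta)$. By Cramer's rule, $-I$ is a linear combination of them with coefficients $O^*(\delta^{-1})$. Multiplying by $\delta^{3/4}$ and rounding gives integers $m_i=O^*(\delta^{-1/4})$ with
$$\sum_im_iX_i=-\delta^{3/4}I+O^*(\delta).$$
The maps $g_i=f_{w_0}^{-1}\circ f_{w_i}$ preserve $\nu$. If $\varepsilon$ is small, Step 1 gives
$$g_i^{\pm1}(x)-x=O^*(\delta^4),\qquad Dg_i^{\pm1}=I\pm X_i+O^*(\delta^2)\ \text{ on }B(x,2\delta^2).$$

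*Step 3: a sink.* Let $g$ be the composition of the $g_i^{m_i}$, and let $U$ be the closed ball of radius $\delta^2$ about $x$. There are $O^*(\delta^{-1/4})$ factors $g_i^{\pm1}$, and each moves points of $B(x,2\delta^2)$ by $O^*(\delta^3)$. So all intermediate images of $U$ stay in $B(x,2\delta^2)$. Multiplying the derivatives gives
$$Dg=(1-\delta^{3/4})I+O^*(\delta)\ \text{ on }U,\qquad g(x)-x=O^*(\delta^{15/4}).$$
For small $\varepsilon$ and large $N$, the map $g$ therefore sends $U$ into itself with Lipschitz constant at most $1-\delta^{3/4}/2$.

Since $\nu(g^k(U))=\nu(U)$ for all $k$, the restriction of $\nu$ to $U$ is carried by the fixed point of $g$. As $x\in\operatorname{supp}\nu$, the point $x$ is an atom. Its $\Gamma$-orbit is then finite, so $x_N$ takes boundedly many values. Summing Proposition 4.1(d) over the matrix coordinates gives $1/2=O^*(\eta^n)$, which is false for small $\varepsilon$. □

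### 5.3 *Invariant measures on the manifold*

The three lemmas lead to the central result.

PROPOSITION 5.4 Let $\Gamma$ be generated by non-commuting words $u,v$. Suppose that for no $z\in Z$ does $\Gamma$ preserve a measure on the sphere $S_z^*M$. Then every $\Gamma$-invariant measure on $M$ is carried by $Z$. In particular, if $Z$ is empty, there is no $\Gamma$-invariant measure.

*Proof.* Otherwise, by restriction, there is a $\Gamma$-invariant measure $\nu$ with $\nu(Z)=0$. By the hypothesis and Lemma 5.3, there is no $\Gamma$-invariant measure on $S^*M$.

*Step 1: an invariant density.* The operators $\pi(g)\phi=e^{J_g/2}\,\phi\circ g$ are unitary on $L^2(M)$. Define the self-adjoint operator
$$\mathcal L=\sum_{g\in\{f_u,f_v\}}\big(2-\pi(g)-\pi(g)^{-1}\big),\qquad\text{so that}\quad\langle\mathcal L\phi,\phi\rangle=\sum_g\|\pi(g)\phi-\phi\|^2.$$
By Lemma 5.1 we may apply Lemma 5.2 to the triples $(\mathrm{id},g,g^{-1})$. Since $\|\sqrt p-\sqrt{p'}\|_{L^2}^2\leqslant\|p-p'\|_{L^1}$, we obtain $\langle\mathcal L\sqrt{p_\tau},\sqrt{p_\tau}\rangle\to0$ along a sequence. Thus $0$ belongs to the spectrum of $\mathcal L$.

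Suppose that it belongs to the essential spectrum. Then there are unit vectors $\phi_k$ tending weakly to zero with $\pi(g)\phi_k-\phi_k\to0$ for $g=f_u,f_v$. By Gérard (1991), a subsequence has a microlocal defect measure. This is a probability measure $\hat\nu$ on $S^*M$ such that
$$\langle P\phi_k,\phi_k\rangle\to\int\sigma_P\,d\hat\nu$$
for every classical pseudodifferential operator $P$ of order zero, where $\sigma_P$ is its principal symbol. Conjugating $P$ by $\pi(g)$ does not change the limit, and it transports $\sigma_P$ by the action of $g$ on $S^*M$. So $\hat\nu$ is $\Gamma$-invariant, which is impossible.

Hence $\mathcal L$ is Fredholm of index zero and has a non-zero kernel.

*Step 2: regularity.* We use a stability argument of the kind introduced by Šneĭberg (1974). The operator $\mathcal L$ is bounded on all Sobolev spaces $H^\sigma$. The operators
$$\mathcal L_\sigma=(1-\Delta)^{\sigma/2}\mathcal L(1-\Delta)^{-\sigma/2}$$
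are thus uniformly bounded on $L^2$ for $|\operatorname{Re}\sigma|\leqslant1$. Their entries in an eigenbasis of $\Delta$ are holomorphic in $\sigma$, so the family is norm continuous inside this strip.

For small real $\sigma\in(0,1)$, the operator $\mathcal L_\sigma$ is therefore Fredholm of index zero, with adjoint $\mathcal L_{-\sigma}$. Consequently
$$\dim(\ker\mathcal L\cap H^\sigma)=\dim\ker\mathcal L_\sigma=\dim\ker\mathcal L_{-\sigma}\geqslant\dim\ker\mathcal L.$$
Thus $\ker\mathcal L\subset H^\sigma$. The kernel is closed under taking absolute values, so it contains a unit vector $\psi\geqslant0$.

*Step 3: the contradiction.* The measure $\nu_1=\psi^2\,\mathrm{vol}$ is $\Gamma$-invariant. Choose $x$ with law $\nu_1$. Then $x_N$ also has law $\nu_1$, and almost surely
$$J_N=2\log\psi(x)-2\log\psi(x_N).\tag{5.3}$$
Put $\alpha=\sigma/(4n+8)$. Mollifying $\psi$ at scale $\eta^{1/(n+2)}$ gives a function $\psi'$ with
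$$\|\psi-\psi'\|_{L^2}\leqslant C\eta^{4\alpha},\qquad\operatorname{Lip}\psi'\leqslant C\eta^{-1/2}.$$
By Chebyshev's inequality and the absolute continuity of $\nu_1$, with probability tending to one we have
$$|\psi(x_N)-\psi'(x_N)|\leqslant\eta^{2\alpha},\qquad\psi(x_N)\geqslant\eta^\alpha.$$
By Lemma 5.1, with probability tending to one the word is also tame and satisfies $\max_{m\leqslant N}|J_m|\leqslant\varepsilon N$. For each large $N$, fix $x$ at which all these conditions and (5.3) hold with probability at least $1/2$.

Under these conditions, the cube containing $x_N$ confines $\psi(x_N)$ to an interval of length $O(\eta^{2\alpha})$ in $[\eta^\alpha,\infty)$. By (5.3), it confines $J_N$ to an interval of length $O(\eta^\alpha)$. Hence $(x_N,J_N)$ lies in a union of $O(\eta^{-n-1+\alpha})$ cubes. Proposition 4.1(c) gives
$$1/2\leqslant Ce^{C\varepsilon N}\eta^\alpha.$$
Since $\alpha$ does not depend on $\varepsilon$, this is false for small $\varepsilon$ and large $N$. □

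## 6. Generic collections of dynamical systems

Recall that $M$ is closed and connected, that $\dim M\geqslant2$ and that $s\geqslant2$. Let $1\leqslant r\leqslant\infty$. Smooth tuples are dense in $\mathrm{Diff}^r(M,Z)^s$, and the perturbations of Section 2.2 can be made arbitrarily small. A property of almost every perturbation therefore holds on a dense set.

THEOREM 6.1 For any two non-commuting words $u,v\in F_s$, the tuples for which $f_u$ and $f_v$ have no common invariant measure form an open and dense subset of $\mathrm{Diff}^r(M)^s$. In particular this holds for $f_1$ and $f_2$. For a residual set of tuples, the stabilizer
$$\{w\in F_s:(f_w)_*\nu=\nu\}$$
of every probability measure $\nu$ on $M$ is trivial or infinite cyclic.

*Proof.* The existence of a common invariant measure is a closed condition, by weak compactness. Density follows from Proposition 5.4 with $Z=\emptyset$. Finally, there are countably many pairs of words, and every non-cyclic subgroup of $F_s$ contains a non-commuting pair. □

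THEOREM 6.2 For an open and dense set of tuples in $\mathrm{Diff}^r(M)^s$ there are $N\geqslant1$ and $\lambda>0$ such that
$$s^{-N}\sum_{w\in\{1,\ldots,s\}^N}\log|\det Df_w(x)|\leqslant-\lambda N\quad\text{for all }x\in M.\tag{6.1}$$
For such a tuple, let the maps be composed independently and uniformly at random. Then, from every starting point, $\limsup J_m/m\leqslant-\lambda$ almost surely. The Lyapunov exponents of every ergodic stationary measure have sum at most $-\lambda$.

*Proof.* The existence of $N$ and $\lambda$ with (6.1) is a $C^1$-open condition. For density, take $Z=\emptyset$, $\mathcal A=\{1,\ldots,s\}$ and a perturbation as in Section 5.

Suppose that (6.1) fails for all $N$ and $\lambda$. Then for each $N$ there is a starting point at which the mean of $J_N$ is non-negative. Average the laws of $x_0,\ldots,x_{N-1}$ from this point and pass to a weak limit. We obtain a stationary measure $\nu$ with $\sum_l\int J_{f_l}d\nu\geqslant0$. By Lemmas 5.1 and 5.2, every $f_l$ preserves $\nu$. This contradicts Proposition 5.4.

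If (6.1) holds, then $(J_{kN}+\lambda kN)_{k\geqslant0}$ is a supermartingale with bounded increments. Azuma's inequality gives the almost sure statement. Integrating (6.1) against a stationary measure gives the last one. □

We now return to common fixed points and the subdivision algorithm.

THEOREM 6.3 Let $Z\subset M$ be finite. For an open and dense set of tuples in $\mathrm{Diff}^r(M,Z)^s$ the following hold.

(a) Every common invariant measure is carried by $Z$.

(b) There is $d_0>0$, depending only on the tuple, such that for every compact $Q$ either $A_Q=Z\cap Q$ or $A_Q$ has lower box dimension at least $d_0$. In the second case, the number of boxes in $\mathcal B_k$ grows exponentially with $k$.

*Proof.* Compactify $M\setminus Z$ to a space $\tilde M$ by attaching the sphere of tangent directions at each $z\in Z$. Elements of $\mathrm{Diff}^1(M,Z)$ extend to homeomorphisms of $\tilde M$, and the extension depends continuously on the map. The tuples with no common invariant measure on $\tilde M$ therefore form an open set $\mathcal U$, and they satisfy (a).

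For density we use a lemma of Furstenberg (1963). A subgroup of $\mathrm{PGL}_n(\mathbb R)$ that preserves a probability measure on projective space is relatively compact or preserves a finite union of proper subspaces. In particular it is not Zariski dense. Pairs generating Zariski dense subgroups are dense, so we may choose the initial smooth tuple such that $Df_1^\circ(z),Df_2^\circ(z)$ form such a pair for each $z\in Z$. These matrices then have no common invariant measure on the tangent or cotangent sphere at $z$. The perturbation does not change them. By Proposition 5.4, almost every perturbation lies in $\mathcal U$.

To prove (b), fix a tuple in $\mathcal U$ and a Lipschitz constant $\Lambda\geqslant1$ for all $f_l^{\pm1}$. Call a finite non-empty set $Y\subset M\setminus Z$ *$\theta$-invariant* if, for each $l$, some subset of at least $(1-\theta)|Y|$ points of $Y$ admits an injection $y\mapsto y'$ into $Y$ with
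$$d(f_l^{-1}(y),y')\leqslant\theta\rho(y').$$
For small $\theta$, this inequality makes the two points uniformly close in $\tilde M$. If such sets existed for arbitrarily small $\theta$, their uniform measures would accumulate at a common invariant measure on $\tilde M$. So we can fix $\theta\in(0,1)$ for which there are none.

Suppose that $x\in A_Q\setminus Z$, and put $\epsilon_k=\rho(x)(\theta/(3\Lambda))^k$. Starting from $Y_0=\{x\}$, we construct $\epsilon_k$-separated sets $Y_k\subset A_Q\cap\{\rho\geqslant\epsilon_k\}$ with $|Y_k|\geqslant(1+\theta)^k$.

Each set $f_l^{-1}(Y_k)$ is $(\epsilon_k/\Lambda)$-separated and lies in $A_Q\cap\{\rho\geqslant\epsilon_k/\Lambda\}$. Assign to each of its points within $\epsilon_{k+1}$ of $Y_k$ a nearest point of $Y_k$. This assignment is injective. Since $Y_k$ is not $\theta$-invariant, for some $l$ more than $\theta|Y_k|$ points remain unassigned. Adding them to $Y_k$ gives $Y_{k+1}$.

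Hence (b) holds with $d_0=\log(1+\theta)/\log(3\Lambda/\theta)$. The statement about boxes follows because the $\mathcal B_k$ cover $A_Q$ and their diameters decrease geometrically. □

REMARKS 6.4

(a) Two maps are necessary. Every cyclic group has an invariant measure, so the conclusion on stabilizers in Theorem 6.1 is optimal. A single map with a repelling fixed point violates (6.1) robustly.

(b) Algorithm B of Dellnitz *et al.* (2002) treats a growing number of boxes as a sign of unwanted invariant sets. Theorem 6.3 shows that, for generic diffeomorphisms and exact selection steps, such sets always give this sign. It does not assert the converse. Nor does it apply directly to damped Newton maps, which form a special family and need not be diffeomorphisms.

(c) The proofs give no explicit lower bounds for $\lambda$ or $d_0$.
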